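# GLOBAL SMOOTH REPRESENTATION OF A PARAMETRIC POLYHEDRAL CONVEX SET: EXACT CRITERIA UNDER A CONSTANT RANK OR SLATER CONDITION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** By a theorem of Luc, a polyhedron defined by linear inequalities with $C^r$ entries is, locally on a dense open set of parameters, either empty or generated by $C^r$ points and directions. For consistent systems satisfying the constant rank condition, we prove that such generators exist on the whole parameter set if and only if no change of basis of odd order at most $r$ occurs along a coordinate line. The same criterion holds for polytopes under Slater's condition and a nondegeneracy condition on the vertices. For $C^\infty$ entries and Slater's condition alone, first order tests characterize representation by finitely many weighted $C^r$ points, $1\le r<\infty$, and the existence of a $C^\infty$ parametrization. An application is given to linear problems with a constant matrix.

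2020 *Mathematics Subject Classification.* Primary 52A20, 90C31; Secondary 26E25.

*Key words and phrases.* Polyhedral convex set, smooth representation, smooth parametrization, piecewise smooth function, parametric linear problem.

## 1. INTRODUCTION

Consider in $X=\mathbb R^n$ the polyhedral convex set
$$M(\omega)=\{x\in X:\langle a_i(\omega),x\rangle+\alpha_i(\omega)\le 0,\ i=1,\dots,p\},$$
whose entries $a_i,\alpha_i$ are of class $C^r$ on an open set $\Omega\subseteq\mathbb R^d$. A *$C^r$ representation* of $M$ on an open set $U\subseteq\Omega$ consists of functions $v_1,\dots,v_m\in C^r(U,X)$ and an integer $k$, $0<k\le m$, such that
$$M(\omega)=\Big\{\sum_{i=1}^m\lambda_iv_i(\omega):\ \sum_{i=1}^k\lambda_i=1,\ \lambda_1,\dots,\lambda_m\ge0\Big\},\qquad\omega\in U. \tag{1}$$
Luc [7, Proposition 2.1] proved that every nonempty open subset of $\Omega$ contains a smaller one on which $M$ is empty or has a $C^r$ representation. This does not tell whether a representation exists near a given parameter, or on a given open set. The answer depends on $r$. For instance, the interval $[0,\min\{1,1+\omega^3\}]$ has a $C^2$ representation near $0$, but none of class $C^3$. The question of when a set-valued map has a differentiable parametrization is also raised in [7].

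Luc's theorem builds on [8]. It was extended, again in local form, to semiclosed polyhedra by Fang, Huang and Yang [3]. Sadowski [13] represents a class of convex-valued maps as closures of countably many smooth selections. More is known about the existence of a single $C^r$ selection. Jiang, Luli and O'Neill [6] characterize it by iterated Glaeser refinement. Criteria by finitely many differential inequalities fail in general [9]. Jiang and Luli [5] showed that for $r\ge3$ there is no finite pointwise criterion on a finite jet of the data, even with one parameter and a constant matrix.

Our aim is to show that representation of the whole polyhedron does admit a pointwise criterion. We define a set $T_r$ of *turning points* by a sign test on partial derivatives of order at most $r$. Suppose that $M$ has nonempty values on $U$ and that every subfamily of the $a_i$ has constant rank there. Then $M$ has a $C^r$ representation on all of $U$ if and only if $T_r\cap U=\emptyset$. The same is true for polytopes that satisfy Slater's condition and whose vertices do not degenerate. Here $0\le r\le\infty$, and no derivative is lost. In both cases:

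- representability can be tested in each parameter separately;
- sets of zero $(d-1)$-dimensional measure are removable;
- for $C^{2k}$ entries, a $C^{2k-1}$ representation implies a $C^{2k}$ one.

The rank condition holds locally on a dense open set for arbitrary entries, so Luc's theorem follows, in a global form.

Section 2 contains these results, together with an example showing that no pointwise criterion for (1) exists when vertices degenerate. Section 3 treats $C^\infty$ systems under Slater's condition alone. There the points are allowed to carry weights, and a first order condition is necessary and sufficient for every finite $r\ge1$. The parametrization question is answered for the same systems. Section 4 deals with linear problems whose matrix is constant.

## 2. A GLOBAL REPRESENTATION RESULT

In this section the entries are of class $C^r$, $0\le r\le\infty$. Put
$$s_i(\omega,x):=-\langle a_i(\omega),x\rangle-\alpha_i(\omega).$$
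Let $A$ be the matrix with rows $a_i$. A subscript $J\subseteq\{1,\dots,p\}$ selects the rows or components with indices in $J$. Write $L(\omega)=\ker A(\omega)$ and $\operatorname{Rec}M(\omega)=\{x:A(\omega)x\le0\}$. The coordinate vectors of $\mathbb R^d$ are $e_1,\dots,e_d$, and all cubes have edges parallel to them. The letter $C$ denotes positive constants. For the standard facts on polyhedra and linear programming used below, see [15].

We treat inequalities only. An equation can be written as two inequalities. Equations with independent rows can also be eliminated by substituting $x_0(\omega)+P(\omega)x$ for $x$, where $x_0$ is their solution of least norm and $P$ is the orthogonal projection onto their kernel.

An open set $U\subseteq\Omega$ is called *admissible* if $M$ has nonempty values on $U$, the rank of $A$ is a constant $\rho$ on $U$, and at least one of the following holds:

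**(CR)** for every $J$, the rank of $A_J$ is locally constant on $U$;

**(S)** for every $\omega\in U$ there is $x$ with $s_i(\omega,x)>0$ for all $i$.

The first is a constant rank condition of the kind introduced by Janin [4]. It holds whenever only the $\alpha_i$ vary. The second is Slater's condition.

Suppose that $A$ has rank $\rho$ near $\omega$. A set $J$ is a *basis at $\omega$* if $|J|=\operatorname{rank}A_J(\omega)=\rho$. For such $J$ define, near $\omega$,
$$A_J^+:=A_J^T(A_JA_J^T)^{-1},\qquad x_J:=-A_J^+\alpha_J,\qquad \delta_J:=\max\{0,-s_1(\cdot,x_J),\dots,-s_p(\cdot,x_J)\}.$$
The basic solution $x_J$ is of class $C^r$, and $\delta_J$ measures its infeasibility. For an admissible $U$, let $Z_J$ be the set of $\omega\in U$ at which $J$ is a basis and $\delta_J(\omega)=0$. The points $x_J(\omega)$ with $\omega\in Z_J$ are the vertices of $M(\omega)\cap L(\omega)^\perp$. We call them simply the vertices. Their convex hull plus $\operatorname{Rec}M(\omega)$ equals $M(\omega)$.

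The nondegeneracy condition we use is the following:

**(ND)** there is a continuous function $\varepsilon>0$ on $U$ such that, for every $\omega\in U$, each vertex equals $x_J(\omega)$ for some basis $J$ with $\det(A_JA_J^T)(\omega)\ge\varepsilon(\omega)$.

Under (CR) the family of bases is locally constant, so (CR) implies (ND).

For finite $r$, we call $\omega$ a *turning point of order $r$*, and write $\omega\in T_r$, if there are a basis $J$ at $\omega$ and a vector $e\in\{\pm e_1,\dots,\pm e_d\}$ such that
$$\delta_J(\omega+te)=o(|t|^r)\quad\text{holds as }t\downarrow0\text{ but not as }t\uparrow0 .$$
This is a finite test on derivatives. Take the Taylor polynomials of degree $r$ at $t=0$ of the functions
$$t\mapsto s_i(\omega+te,x_J(\omega+te)),\qquad i=1,\dots,p. \tag{2}$$
The condition says that the lowest term of every nonzero polynomial among them has a positive coefficient, and that at least one of these lowest terms has odd degree. This is what we mean by a change of basis of odd order. In particular $T_0=\emptyset$ and $T_{2k}\subseteq T_{2k-1}$. We put $T_\infty:=\bigcup_{r<\infty}T_r$.

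We begin with a lemma on piecewise smooth functions. A function $F$ of one variable *has an expansion of order $r$ at $t$* if $F(t+h)$ is a polynomial in $h$ plus $o(|h|^r)$ as $h\to0$. The one-variable step below is related to Oliver's results on Peano derivatives [11]. The sets $E_j$ in the proof describe the essentially active indices of [14]. An earlier rigidity statement is Rockafellar's [12]: a piecewise $C^1$ function of two or more variables has no isolated point of nonsmoothness.

**Lemma 2.1.** *Let $V\subseteq\mathbb R^d$ be an open cube, $1\le r<\infty$, and $f_1,\dots,f_N\in C^r(V,\mathbb R)$. Let $F$ be continuous on $V$, with $F(\omega)\in\{f_1(\omega),\dots,f_N(\omega)\}$ for all $\omega$. Assume that for each $i$ there is a family of lines parallel to $e_i$, with union dense in $V$, along which $F$ has an expansion of order $r$ at every point lying in $V$. Then $F\in C^r(V,\mathbb R)$.*

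*Proof.* Let $E_j$ be the closure in $V$ of the interior of $\{F=f_j\}$. The closed sets $\{F=f_j\}$ form a finite cover of $V$, so their interiors have dense union. Hence the $E_j$ cover $V$. Near a given point, only those $E_j$ that contain it occur.

Suppose first that $d=1$. Assume inductively that $F\in C^{k-1}$, where $1\le k\le r$, and put $H=F^{(k-1)}$. Then $H=f_j^{(k-1)}$ on $E_j$. As $t'\downarrow t$, the quotient $(H(t')-H(t))/(t'-t)$ therefore approaches the finite set $\{f_j^{(k)}(t):t\in E_j\}$. Being continuous in $t'$, it converges to an element of this set. The same holds as $t'\uparrow t$. By Taylor's formula, both limits equal $k!$ times the $k$-th coefficient of the expansion of $F$ at $t$.

Thus $H$ is differentiable, and $H'(t)$ is one of the numbers $f_j^{(k)}(t)$. By Darboux's theorem $H'$ maps intervals to intervals. On every interval we then have
$$\operatorname{osc}F^{(k)}\le\sum_{j=1}^N\operatorname{osc}f_j^{(k)}. \tag{3}$$
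So $F\in C^k$, and the induction is complete.

Now let $d$ be arbitrary, and fix $\omega_0\in V$. By the $r$-jet of a function we mean the vector of its derivatives of order at most $r$. Choose a closed cube $B\subseteq V$ centered at $\omega_0$ and a number $\gamma>0$ such that any two $f_j$ with different $r$-jets at $\omega_0$ have $r$-jets at distance at least $\gamma$ throughout $B$. Let $\mu(h)$ be the largest oscillation of a derivative of order $r$ of some $f_j$ on a subcube of $B$ of side $h$. Then $\mu(h)\to0$ as $h\to0$.

We claim that for each closed cube $Q\subseteq B$ of side $h\le1$ there is an index $j$ with
$$\max_Q|F-f_j|\le C\mu(h)h^r, \tag{4}$$
where $C$ depends only on $r,d,N$.

Let $P_i$ be Lagrange interpolation in the $i$-th variable at $r+1$ equally spaced nodes of the corresponding side of $Q$. Its norm on $C(Q)$ depends only on $r$. On the given lines, (3) and Taylor's formula yield $|F-P_iF|\le C\mu(h)h^r$. By continuity this holds on all of $Q$. The function $P:=P_1\cdots P_dF$ is a polynomial of degree at most $r$ in each variable, and
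$$|F-P|=\Big|\sum_{i=1}^dP_1\cdots P_{i-1}(F-P_iF)\Big|\le C\mu(h)h^r\quad\text{on }Q.$$

Choose $j$ so that $E:=Q\cap\{F=f_j\}$ has measure at least $h^d/N$. Let $R$ be the Taylor polynomial of degree $r$ of $f_j$ at the center of $Q$. Then $|f_j-R|\le C\mu(h)h^r$ on $Q$, and so $|P-R|\le C\mu(h)h^r$ on $E$. The claim now follows from the Remez-type inequality
$$\max_Q|P-R|\le C\sup_E|P-R|.$$
To verify this inequality, rescale $Q$ to the unit cube. If no constant worked, a limit of normalized polynomials of bounded degree would be a nonzero polynomial whose modulus is at most $\epsilon$ on a set of measure at least $1/N$, for every $\epsilon>0$. This is impossible, since its zero set is null.

Call two cubes of side $h$ adjacent if their intersection contains a cube $Q'$ of side $h/2$. If $j$ and $j'$ satisfy (4) on adjacent cubes, then $f_j-f_{j'}$ is bounded by $C\mu(h)h^r$ on $Q'$. So is its Taylor polynomial of degree $r$ at the center of $Q'$. By rescaling and equivalence of norms on polynomials, its $r$-jet at that center has norm at most $C\mu(h)$. For small $h$ this is less than $\gamma$, so $f_j$ and $f_{j'}$ have the same $r$-jet at $\omega_0$.

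Suppose that $\omega_0\in E_j\cap E_{j'}$. For small $h$, the cube $B$ contains a cube of side $h$ on which $F=f_j$ and one on which $F=f_{j'}$. They can be joined by a chain of adjacent cubes in $B$. Hence $f_j$ and $f_{j'}$ have the same $r$-jet at $\omega_0$.

Since $\omega_0$ was arbitrary, the rule $F_\beta:=\partial^\beta f_j$ on $E_j$ defines a continuous function for each $|\beta|\le r$. If $|\beta|<r$, the functions $\partial^\beta f_j$ with $\omega_0\in E_j$ have a common value and a common gradient at $\omega_0$. Thus $F_\beta$ is differentiable, with $\partial_iF_\beta=F_{\beta+e_i}$. As $F_0=F$, the lemma follows. $\square$

The next lemma produces a selection that is as close to certain basic solutions as their infeasibility allows.

**Lemma 2.2.** *Let $U$ be admissible, and let $J_0$ be a basis at $\omega_0\in U$. There exist an open cube $V$ with $\omega_0\in V\subseteq U$, a family $\mathcal J\ni J_0$ of sets that are bases throughout $V$, and a continuous selection $u$ of $M$ on $V$ such that*
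$$V\subseteq\bigcup_{J\in\mathcal J}Z_J,\qquad |u-x_J|\le C\delta_J\ \text{ on }V\ \text{ for all }J\in\mathcal J. \tag{5}$$

*Proof.* For numbers $y_j>0$, $j\in J_0$, put
$$b(\omega)=\sum_{j\in J_0}y_ja_j(\omega),\qquad \ell(\omega,x)=\sum_{j\in J_0}y_js_j(\omega,x).$$
Choose $y$ so that $b(\omega_0)$ lies in no subspace of dimension less than $\rho$ spanned by rows of $A(\omega_0)$. This excludes only finitely many proper subspaces of vectors $y$.

If $J$ is a basis at $\omega$, write $b(\omega)=\sum_{j\in J}\eta_j^J(\omega)a_j(\omega)$. Comparing linear parts in $x$, we obtain
$$\ell(\omega,x)=\ell(\omega,x_J(\omega))+\sum_{j\in J}\eta_j^J(\omega)s_j(\omega,x),\qquad x\in X. \tag{6}$$
Let $\mathcal J$ consist of the bases at $\omega_0$ for which all $\eta_j^J(\omega_0)$ are positive. It contains $J_0$.

Since $\ell(\omega,\cdot)\ge0$ on $M(\omega)$, the problem of minimizing it there has an optimal basis, that is, a basis $J$ with $\omega\in Z_J$ and $\eta^J(\omega)\ge0$. We show that near $\omega_0$ every optimal basis belongs to $\mathcal J$.

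Let $J$ be optimal at points $\omega_\nu\to\omega_0$. The vectors $\eta^J(\omega_\nu)$ are bounded. Under (CR) this holds because $J$ is a basis at $\omega_0$. Under (S), take $\bar x$ strictly feasible at $\omega_0$; boundedness then follows from (6), which gives
$$\sum_{j\in J}\eta_j^J(\omega_\nu)s_j(\omega_\nu,\bar x)\le\ell(\omega_\nu,\bar x).$$
Passing to a subsequence, we find that $b(\omega_0)$ is a nonnegative combination of the $a_j(\omega_0)$, $j\in J$. By the choice of $y$, these rows are independent and all the coefficients are positive. Thus $J\in\mathcal J$.

Choose $V$ so small that the inclusion in (5) holds and that, for $J\in\mathcal J$, the matrices $A_J^+$ are defined and bounded on $V$ and the $\eta^J_j$ lie between two positive constants. Let $J,J'\in\mathcal J$ and $\omega\in V\cap Z_{J'}$. Using (6) twice and omitting $\omega$, we get
$$\sum_{j\in J}\eta_j^Js_j(x_{J'})=\ell(x_{J'})-\ell(x_J)=-\sum_{j\in J'}\eta_j^{J'}s_j(x_J)\le C\delta_J .$$
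The terms on the left are nonnegative, so $|A_J(x_{J'}-x_J)|\le C\delta_J$. Both points lie in $L^\perp$, where $A_J^+A_J$ is the identity. Hence $|x_{J'}-x_J|\le C\delta_J$.

In particular, the functions $x_J$, $J\in\mathcal J$, agree on the overlaps of the relatively closed sets $V\cap Z_J$. Setting $u=x_J$ on $V\cap Z_J$ gives the required selection. $\square$

**Lemma 2.3.** *Let $U$ be admissible, let $J$ be a basis at $\omega_0\in U$, and put*
$$\theta_J(\omega):=\min\Big\{\sum_{j\in J}s_j(\omega,x):x\in M(\omega)\Big\}.$$
*Then $C^{-1}\delta_J\le\theta_J\le C\delta_J$ near $\omega_0$.*

*Proof.* For the upper bound take $x=u(\omega)$ from Lemma 2.2 with $J_0=J$. For the lower bound let $x\in M(\omega)$. Then $s_i(\omega,x_J)\ge\langle a_i,x-x_J\rangle$ for every $i$. Near $\omega_0$, each $a_i$ is a combination of the $a_j$, $j\in J$, with bounded coefficients. Since $\langle a_j,x-x_J\rangle=-s_j(\omega,x)$ for $j\in J$, we get $\delta_J\le C\sum_{j\in J}s_j(\omega,x)$. $\square$

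We can now state the main result.

**Proposition 2.1.** *Let $0\le r\le\infty$, and let $U$ be admissible. Consider the following statements.*

(i) *There are $k\le\binom p\rho$ functions $v_1,\dots,v_k\in C^r(U,X)$ such that*
$$M(\omega)=\operatorname{conv}\{v_1(\omega),\dots,v_k(\omega)\}+\operatorname{Rec}M(\omega),\qquad\omega\in U. \tag{7}$$

(ii) *For each $\omega\in U$ and each $i$, the map $t\mapsto M(\omega+te_i)$ has a decomposition of the form* (7) *near $t=0$, with some finite number of $C^r$ functions of $t$.*

(iii) *$T_r\cap U=\emptyset$.*

(iv) *$T_r\cap U$ has zero $(d-1)$-dimensional Hausdorff measure.*

*Then* (i)$\Rightarrow$(ii)$\Rightarrow$(iii)$\Rightarrow$(iv), *and under* (ND) *all four are equivalent.*

*Suppose moreover that either* (CR) *holds, or* (ND) *holds and $\operatorname{Rec}M=L$ on $U$, as is the case for bounded values. Then $M$ has a $C^r$ representation on $U$ if and only if $T_r\cap U=\emptyset$.*

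*Proof.* The implications (i)$\Rightarrow$(ii) and (iii)$\Rightarrow$(iv) are clear. In the arguments with Taylor polynomials we take $r$ finite. For $r=\infty$ they are applied to every finite order.

Assume (ii). Let $J$ be a basis at $\omega\in U$, let $e=\pm e_i$, and suppose that $\delta_J(\omega+te)=o(t^r)$ as $t\downarrow0$. The $s_j$ do not decrease along recession directions. With the functions $v_l$ given by (ii), we therefore have
$$\theta_J(\omega+te)=\min_l\sum_{j\in J}s_j(\omega+te,v_l(t)).$$
This is a minimum of finitely many nonnegative $C^r$ functions of $t$. By Lemma 2.3, one of them is $o(t_\nu^r)$ along a sequence $t_\nu\downarrow0$. Its Taylor polynomial of degree $r$ must vanish, so it is $o(|t|^r)$ on both sides of $0$. The same is then true of $\theta_J$, and of $\delta_J$ by Lemma 2.3. This proves (iii).

Assume (iv). We first show that the selection $u$ of Lemma 2.2 is of class $C^r$. We may suppose $r\ge1$. The projection of $T_r\cap U$ along $e_i$ is a null set, so almost every line parallel to $e_i$ misses $T_r\cap U$. Let $\omega\in V$ lie on such a line.

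By (5), some $J\in\mathcal J$ satisfies $\delta_J(\omega+t_\nu e_i)=0$ along a sequence $t_\nu\downarrow0$. Hence none of the Taylor polynomials of the functions (2), with $e=e_i$, has a negative lowest coefficient. It follows that $\delta_J(\omega+te_i)=o(|t|^r)$ as $t\downarrow0$. Since $\omega\notin T_r$, this also holds as $t\uparrow0$. By (5),
$$u(\omega+te_i)=x_J(\omega+te_i)+o(|t|^r),\qquad t\to0.$$
Lemma 2.1 applies to each coordinate of $u$, and gives $u\in C^r(V,X)$.

Now assume (ND) as well. For $|J|=\rho$, the set
$$Z_J':=\{\omega\in Z_J:\det(A_JA_J^T)(\omega)\ge\varepsilon(\omega)\}$$
is closed in $U$. Every $\omega_0\in U$ has a neighborhood carrying a $C^r$ selection of $M$ that equals $x_J$ at the points of $Z_J'$ in that neighborhood. Indeed, if $\omega_0\in Z_J'$, use Lemma 2.2 with $J_0=J$. Otherwise use it with any basis, and shrink the neighborhood until it misses $Z_J'$.

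Since the values of $M$ are convex, a smooth partition of unity combines these selections into a $C^r$ selection $v_J$ on $U$ with $v_J=x_J$ on $Z_J'$. By (ND), every vertex is among the points $v_J(\omega)$. This proves (i).

It remains to prove the last assertion. A representation (1) implies (ii), so the condition is necessary. For sufficiency we need $C^r$ generators of $\operatorname{Rec}M$. The orthogonal projection onto $L$ is locally $\mathrm{Id}-A_J^+A_J$, so it is of class $C^r$. Its $n$ columns and their negatives generate $L$. This settles the case $\operatorname{Rec}M=L$.

Under (CR), consider also the columns $\zeta_{J,j}$, $j\in J$, of the matrices $-A_J^+$. Every extreme ray of $\operatorname{Rec}M\cap L^\perp$ is generated by one of them. The number $\langle a_i,\zeta_{J,j}\rangle$ vanishes exactly when $a_i$ lies in the span of the rows indexed by $J\setminus\{j\}$. By (CR) its sign is therefore locally constant. So the set where $J$ is a basis and $\zeta_{J,j}\in\operatorname{Rec}M$ is open and closed in $U$. Keep $\zeta_{J,j}$ on that set and replace it by zero elsewhere. Altogether we obtain at most $\rho\binom p\rho+2n$ generators of class $C^r$. $\square$

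With no assumption beyond smoothness of the entries, this gives the following strengthening of [7, Proposition 2.1].

**Corollary 2.1.** *Let $\Omega_0$ be the largest open subset of $\Omega$ on which* (CR) *holds, and put*
$$\Omega_1:=\operatorname{int}\{\omega\in\Omega_0:M(\omega)\ne\emptyset\}\setminus\overline{T_r}.$$

(i) *$M$ has a single $C^r$ representation on $\Omega_1$, with $m\le(n+1)2^p+2n$.*

(ii) *$M$ has no $C^r$ representation near any point of $\Omega_0\setminus\Omega_1$.*

(iii) *The union of $\Omega_1$ and the interior of $\{\omega:M(\omega)=\emptyset\}$ is dense in $\Omega$.*

*Proof.* Apply Proposition 2.1 on each component of $\Omega_1$. Repeating points and adding zero directions makes their numbers the same on all components, which gives (i). A connected open subset of $\Omega_0$ with a representation is admissible and misses $T_r$, which gives (ii).

The boundary of the zero set of a continuous function is nowhere dense. Applied to the minors of $A$, this shows that $\Omega_0$ is dense. On a component of $\Omega_0$, the set $\{M\ne\emptyset\}$ is the union of the zero sets of the $\delta_J$, so its boundary is nowhere dense. On the same component, $T_r$ lies in the union of the boundaries of the zero sets of the functions $s_i(\cdot,x_J)$. This gives (iii). $\square$

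**Corollary 2.2.** *Under the hypotheses of the last assertion of Proposition* 2.1, *$M$ has a $C^r$ representation on $U$ in each of the following cases:*

(i) *its restrictions to the lines parallel to the axes have local $C^r$ representations at every point of $U$;*

(ii) *it has a $C^r$ representation near every point of $U$ outside a set of zero $(d-1)$-dimensional Hausdorff measure;*

(iii) *$r=2k\ge2$ and it has a $C^{2k-1}$ representation near every point of $U$.*

*Proof.* In the first case statement (ii) of the proposition holds, and in the second case statement (iv) holds. In the third case use $T_{2k}\subseteq T_{2k-1}$. $\square$

Two examples mark the limits of these results.

**Example 2.1.** Let $d=n=1$, and define $M$ by $0\le x\le1$, $x\le1+h(\omega)$, where $h\in C^\infty$ and $|h|<1$. Both (CR) and (S) hold, and $T_r$ consists of the zeros of $h$ of odd order at most $r$. For $h=\omega^{2k+1}$ there is thus a $C^{2k}$ representation near $0$, but none of class $C^{2k+1}$.

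If $h$ has a simple zero in each gap of a Cantor set of positive measure, then $\overline{T_1}$ contains that Cantor set. So the exceptional set in Luc's theorem need not be Lebesgue null.

**Example 2.2.** Let $\gamma(\omega)=e^{-1/\omega^2}$, and define $M(\omega)\subseteq\mathbb R^2$ by
$$-1\le x_1\le1,\qquad x_2\le2,\qquad x_2\ge\pm\gamma(\omega)\big(x_1-\tfrac12\sin(1/\omega)\big),$$
where the last right-hand side is zero at $\omega=0$. The entries are $C^\infty$, the values are bounded, and (S) holds. Near each $\omega\ne0$ the set is a pentagon with smooth vertices. At $0$ the entries have the same Taylor series as those of a constant system. In particular $T_\infty=\emptyset$.

However, the vertex $(\tfrac12\sin(1/\omega),0)$ has infinitely many limit points as $\omega\to0$. Hence not even a continuous representation exists near $0$. Thus (ND) cannot be omitted, and without it no test on the Taylor series of the entries at individual points can characterize (1).

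## 3. WEIGHTED REPRESENTATION AND PARAMETRIZATION

In this section the entries are of class $C^\infty$ and (S) holds on an open set $U$. Nothing is assumed about ranks, vertices or boundedness.

A *weighted $C^r$ representation* of $M$ on $U$ consists of finitely many functions $w_i=(v_i,\tau_i)\in C^r(U,X\times\mathbb R)$, with $\tau_i\ge0$, such that
$$M(\omega)=\Big\{\sum_i\lambda_iv_i(\omega):\ \sum_i\lambda_i\tau_i(\omega)=1,\ \lambda_i\ge0\Big\},\qquad\omega\in U. \tag{8}$$
Formula (1) is the case in which each $\tau_i$ is the constant $0$ or $1$.

Let $G$ be the matrix with rows $g_0=(0,1)$ and $g_i=-(a_i,\alpha_i)$, $i=1,\dots,p$, and put
$$K(\omega):=\{z=(x,\tau)\in\mathbb R^{n+1}:G(\omega)z\ge0\}.$$
A closed convex cone in $\{\tau\ge0\}$ is determined by its section at $\tau=1$, if that section is nonempty. Hence (8) says exactly that the $w_i(\omega)$ generate the cone $K(\omega)$. If all $\alpha_i$ vanish, then $K=M\times[0,\infty)$ and the $v_i$ generate $M$. For homogeneous systems, therefore, a weighted representation exists if and only if a representation (1) exists.

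For $z\in K(\omega)$, let $I(\omega,z)=\{i:g_i(\omega)z=0\}$. The *first order condition at $(\omega,z)$* is that, with $I=I(\omega,z)$, each of the linear systems
$$G_I(\omega)\xi=-\partial_lG_I(\omega)z,\qquad l=1,\dots,d, \tag{9}$$
has a solution. For $z=(x,1)$ we have $\alpha_I=-A_Ix$, so this amounts to the solvability of
$$A_I(\omega)\xi=\partial_ls_I(\omega,x),\qquad l=1,\dots,d, \tag{10}$$
where $\partial_l$ acts on $\omega$ only. The condition is necessary for a differentiable selection of $K$ to pass through $z$ at $\omega$. Indeed, along such a selection each active constraint has a minimum at $\omega$, and differentiation gives (9).

For the converse we need smooth majorants. Given a function $\sigma$, call a set $Z$ a *$C^r$ contact set* for $\sigma$ if each point of $Z$ has a neighborhood $V$ and a function $\psi\in C^r(V,\mathbb R)$ with $\psi\ge|\sigma|$ on $V$ and $\psi=0$ on $Z\cap V$. Subsets of contact sets are contact sets. The proof of the next lemma uses cut-off functions in the manner of Whitney [17], and an induction modeled on Morse's decomposition of critical sets [10].

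**Lemma 3.1.** *Let $\sigma$ be of class $C^\infty$ on an open set $O\subseteq\mathbb R^d$, and let $1\le r\le\infty$. The set $Z=\{\sigma=0,\ \nabla\sigma=0\}$ is a union of countably many $C^r$ contact sets for $\sigma$. If $r<\infty$, or if $\sigma$ is real analytic, a finite number depending only on $d$ and $r$ suffices.*

*Proof.* We use induction on $d$. We allow $O$ to be any smooth manifold with a given local diffeomorphism into $\mathbb R^d$, so that partial derivatives are still defined globally. The case $d=0$ is trivial.

Let $Z_0$ be the set where all derivatives of $\sigma$ of order at most $r$ vanish. We show that it is a contact set. Work in a chart around a point of $Z_0$, and let $D$ be the distance to the intersection of $Z_0$ with a small closed ball around that point. By Taylor's formula,
$$\mu_k:=\sup\{|\sigma(\omega)|:D(\omega)\le2^{-k}\}=o(2^{-kr'})\quad\text{for every finite }r'\le r.$$
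By mollification choose smooth functions $\chi_k\ge0$ that equal $1$ on $\{2^{-k-1}\le D\le2^{-k}\}$, vanish outside $\{2^{-k-2}\le D\le2^{-k+1}\}$, and satisfy $|\partial^\beta\chi_k|\le C_\beta2^{k|\beta|}$.

The functions $\mu_k\chi_k$ tend to zero in the $C^{r'}$ norm, and each point lies in at most four of their supports. For large $k_0$, the sum $\psi=\sum_{k\ge k_0}\mu_k\chi_k$ is therefore of class $C^r$. Near the chosen point it vanishes on $Z_0$ and dominates $|\sigma|$.

Every point of $Z\setminus Z_0$ lies on one of the hypersurfaces
$$Y=\{f=0,\ \partial_if\ne0\},\qquad f=\partial^\beta\sigma,\quad|\beta|<r,\quad1\le i\le d.$$
There are countably many of them, and finitely many if $r<\infty$. Omitting the $i$-th coordinate gives a local diffeomorphism of $Y$ into $\mathbb R^{d-1}$. By induction, $Z\cap Y$ is a union of contact sets for $\sigma|_Y$. It remains to show that each such set $Z'\subseteq Z\cap Y$ is a contact set for $\sigma$.

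Near a point of $Z'$ use coordinates $(y,f)$ with $y\in Y$, and write
$$\sigma(y,f)=\sigma(y,0)+\sigma_1(y)f+O(f^2).$$
The smooth function $\sigma_1$ vanishes on $Z\cap Y$, because $\nabla\sigma$ does. If $\psi'$ is a local majorant of $|\sigma(\cdot,0)|$ vanishing on $Z'$, then
$$\psi(y,f)=\psi'(y)+\sigma_1(y)^2+Cf^2$$
is a local majorant of $|\sigma|$ vanishing on $Z'$. This completes the induction.

If $\sigma$ is real analytic, $Z$ has a locally finite stratification into analytic submanifolds, the frontier of each stratum consisting of strata of lower dimension [1, §2]. The union of the strata of a given dimension is a submanifold. In local coordinates in which it is $\{y=0\}$, we have $|\sigma|\le C|y|^2$. Hence $d+1$ contact sets suffice. $\square$

Let $J\subseteq I\subseteq\{0,\dots,p\}$ and $q\in\mathbb R^{n+1}$. On the open set $O\subseteq U$ where the rows of $G_J$ are independent, let $u(\omega)$ be the orthogonal projection of $q$ onto $\ker G_J(\omega)$. This is a smooth function. Put
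$$Z(I,J,q):=\{\omega\in O:\ u(\omega)\in K(\omega),\ I(\omega,u(\omega))=I,\ \ker G_I(\omega)=\ker G_J(\omega)\}.$$
The summation at the end of the next proof is the device used to show that smooth distributions are finitely generated [2], [16].

**Lemma 3.2.** *Let $1\le r\le\infty$, and assume the first order condition at $(\omega,u(\omega))$ for all $\omega\in Z:=Z(I,J,q)$. Then there are countably many $C^r$ selections of $K$ on $U$ such that, at each $\omega\in Z$, one of them is a positive multiple of $u(\omega)$. If $r<\infty$, or if the entries are real analytic, a finite number depending only on $p,d,r$ suffices.*

*Proof.* The functions $\sigma_i=g_iu$, $i\in I$, vanish on $Z$. So do their gradients. Indeed, if $\omega\in Z$ and $\xi$ solves (9) for $z=u(\omega)$, then at $\omega$
$$\partial_l(G_Iu)=G_I(\partial_lu-\xi).$$
The components indexed by $J$ vanish, since $G_Ju\equiv0$. Hence $\partial_lu-\xi\in\ker G_J=\ker G_I$, and all the components vanish.

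Apply Lemma 3.1 to each $\sigma_i$ and intersect the resulting covers. This writes $Z$ as a union of sets $Z'$, each of which is a contact set for all $\sigma_i$, $i\in I$. We construct one selection for each $Z'$.

Near a point of $Z'$, let $\psi$ be the sum of the corresponding majorants. By (S) there is a constant vector $\bar z$ with $g_i\bar z\ge1$ for all $i$ near that point. Also $g_iu>0$ nearby for $i\notin I$. Hence $u+\psi\bar z$ is a local $C^r$ selection of $K$, and it equals $u$ on $Z'$.

Choose countably many such local selections $u_\nu$, and smooth functions $\phi_\nu\ge0$ with compact supports in their domains, so that the sets $\{\phi_\nu>0\}$ cover $Z'$. Choose $\epsilon_\nu>0$ so that $\epsilon_\nu\phi_\nu u_\nu$, extended by zero, has $C^{\min\{\nu,r\}}$ norm at most $2^{-\nu}$. Then
$$w=\sum_\nu\epsilon_\nu\phi_\nu u_\nu$$
is of class $C^r$ on $U$. It is a selection of $K$, because each $K(\omega)$ is a closed convex cone. On $Z'$ it is a positive multiple of $u$. $\square$

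**Proposition 3.1.** *Assume that the entries are of class $C^\infty$, that* (S) *holds on $U$, and that $1\le r<\infty$. The following are equivalent:*

(i) *$M$ has a weighted $C^r$ representation on $U$;*

(ii) *$M$ has a weighted $C^1$ representation near every point of $U$;*

(iii) *the first order condition holds at every $(\omega,z)$ with $\omega\in U$ and $z\in K(\omega)$.*

*The number of functions in* (i) *can be bounded in terms of $n,p,d,r$. For real analytic entries the same holds with $r=\infty$.*

*Proof.* Clearly (i) implies (ii). Under (ii), any $z\in K(\omega)$ has the form $\sum\lambda_iw_i(\omega)$ with $\lambda_i\ge0$. The selection $\sum\lambda_iw_i$ passes through $z$, so (iii) holds.

Assume (iii). Collect the selections given by Lemma 3.2 for all $J\subseteq I$, with $q$ running over the coordinate vectors of $\mathbb R^{n+1}$ and their negatives. We show that they generate $K(\omega)$ for each $\omega\in U$.

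Let $\Lambda=\ker G(\omega)$. The cone $K(\omega)$ is generated by $\Lambda$ together with one arbitrary vector of $F\setminus\Lambda$ for each face $F$ of dimension $\dim\Lambda+1$. Let $F$ be $\Lambda$ or such a face. Let $I$ index the rows vanishing on $F$, and let $J\subseteq I$ index a maximal independent subfamily. Then the span of $F$ is $\ker G_I(\omega)=\ker G_J(\omega)$.

If $F=\Lambda$, the projections of our vectors $q$ onto this span generate $\Lambda$. Otherwise one of the projections lies in $F\setminus\Lambda$. In both cases the projections in question have active set $I$, so $\omega\in Z(I,J,q)$. Positive multiples of them therefore occur among the values of our selections. $\square$

We do not know whether the proposition holds with $r=\infty$ for all $C^\infty$ entries. For polytopes it says that weights remove every obstruction met in Section 2, except the turning points of order one.

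**Corollary 3.1.** *Under the assumptions of Proposition* 3.1, *suppose that $M$ has bounded values. Then $M$ has a weighted $C^r$ representation on $U$ if and only if $T_1\cap U=\emptyset$.*

*Proof.* Here $\Lambda=\{0\}$, and the preceding proof needs only the sets $J$ with $|J|=n$. It thus uses the first order condition only on extreme rays, that is, condition (10) at vertices. Let $x$ be a vertex of $M(\omega)$ with active set $I$. For a basis $J\subseteq I$, the derivative of $s_I(\cdot,x_J)$ at $\omega$ in the direction $e_l$ is
$$\partial_ls_I(\omega,x)-A_I(\omega)\,\partial_lx_J(\omega), \tag{11}$$
and its components indexed by $J$ vanish. A solution of (10) must therefore equal $\partial_lx_J(\omega)$, and then (11) is zero. So (10) at all vertices implies $\omega\notin T_1$.

Conversely, the polyhedron $\{\xi:A_I\xi\le\partial_ls_I(\omega,x)\}$ is nonempty by (S) and contains no line. It has a vertex, which equals $\partial_lx_J(\omega)$ for some basis $J\subseteq I$. For this $J$ the vector (11) is nonnegative. If $\omega\notin T_1$, it is zero, and (10) holds. $\square$

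We now answer the parametrization question for these systems.

**Proposition 3.2.** *Assume that the entries are of class $C^\infty$ and that* (S) *holds on $U$. The following are equivalent:*

(i) *there is $f\in C^\infty(U\times\mathbb R^{n+2},X)$ with $f(\omega,\mathbb R^{n+2})=M(\omega)$ for all $\omega\in U$;*

(ii) *through every point of the graph of $M$ over $U$ there passes a differentiable local selection;*

(iii) *the systems* (10) *are solvable for all $\omega\in U$ and $x\in M(\omega)$.*

*Proof.* Fixing the control shows that (i) implies (ii). We have already seen that (ii) implies (iii).

Assume (iii). By homogeneity, the first order condition holds whenever $\tau>0$. Apply Lemma 3.2 with $r=\infty$ to all triples $(I,J,q)$ with $0\notin I$ and $q\in\mathbb Q^{n+1}$. This gives a countable family of $C^\infty$ selections of $K$.

Let $z=(x,1)\in K(\omega)$ and $I=I(\omega,z)$, and let $J\subseteq I$ index a maximal independent subfamily. The vectors of $K(\omega)$ with active set $I$ form a neighborhood of $z$ in $\ker G_J(\omega)$. Projections of rational vectors are dense in that neighborhood, so $z$ is a convex combination of such projections lying in it. By Carathéodory's theorem, $z$ is then a nonnegative combination of the values at $\omega$ of $n+1$ selections from our family.

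Enumerate the $(n+1)$-tuples of the family as $(w_{k,0},\dots,w_{k,n})$, $k\ge1$. Take a smooth $\chi\ge0$ supported in $(-\frac12,\frac12)$ with $\chi(0)=1$. For $(\mu,t)\in\mathbb R^{n+1}\times\mathbb R$ put
$$(v,\tau)(\omega,\mu,t):=\sum_{k\ge1}\chi(t-k)\sum_{j=0}^n\mu_j^2\,w_{k,j}(\omega).$$
This map is smooth. For fixed $\omega$, its range lies in $K(\omega)$ and contains $M(\omega)\times\{1\}$.

By (S) and a partition of unity, $M$ has a $C^\infty$ selection $\bar x$ on $U$. The vector $2(v,\tau)+(1-\tau)^2(\bar x,1)$ belongs to $K(\omega)$ and has last coordinate $1+\tau^2$. Hence
$$f:=\frac{2v+(1-\tau)^2\bar x}{1+\tau^2}$$
is smooth and takes values in $M(\omega)$. It equals $v$ when $\tau=1$, so it attains every point of $M(\omega)$. $\square$

Slater's condition cannot be omitted from either proposition. With $\gamma$ as in Example 2.2, consider the system
$$-\omega^2\le x\le\omega^2,\qquad \gamma(\omega)x=\gamma(\omega)\omega^2\sin(1/\omega).$$
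It has $C^\infty$ entries and satisfies the first order condition everywhere. Its only selection is $\omega^2\sin(1/\omega)$, which is not of class $C^1$.

## 4. PARAMETRIC LINEAR PROBLEM

Let $A$ be constant, and let the $\alpha_i$ be of class $C^r$, $0\le r\le\infty$. Assume that $M$ has nonempty values on an open set $U$. For $c\in X$ consider the marginal function and the solution map
$$\varphi_c(\omega):=\inf\{\langle c,x\rangle:x\in M(\omega)\},\qquad S_c(\omega):=\{x\in M(\omega):\langle c,x\rangle=\varphi_c(\omega)\}.$$
By duality, $\varphi_c(\omega)$ is finite exactly when $-c$ is a nonnegative combination of the $a_i$. This does not depend on $\omega$. The results of [7, §3] and [8] give smooth optimal solutions locally on a dense open set. We can now decide when they exist on all of $U$ for every cost.

**Proposition 4.1.** *For a constant matrix and nonempty values on $U$, the following are equivalent:*

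(i) *$T_r\cap U=\emptyset$;*

(ii) *$S_c$ has a $C^r$ selection on $U$ whenever $\varphi_c$ is finite;*

(iii) *$\varphi_c\in C^r(U,\mathbb R)$ for the finitely many vectors $c=-\sum_{j\in J}a_j$, where $J$ is a basis.*

*Proof.* Assume (i), and let $\varphi_c$ be finite. By Carathéodory's theorem, $-c=\sum_{j\in J_0}\bar y_ja_j$ for some basis $J_0$ and some $\bar y\ge0$. In the proof of Lemma 2.2, choose $y$ so close to $\bar y$ that, in every basis, each negative coefficient of $-c$ corresponds to a negative coefficient of $b$.

Then $-c$ has nonnegative coefficients in every basis $J\in\mathcal J$. Hence $u$ is a local selection of $S_c$. It is of class $C^r$ by the proof of Proposition 2.1. Since $S_c$ has convex values, a partition of unity gives (ii).

Clearly (ii) implies (iii). Under (iii), each function $\theta_J=\varphi_c-\sum_{j\in J}\alpha_j$, with $c=-\sum_{j\in J}a_j$, is of class $C^r$. If along a line it is $o(|t|^k)$ on one side of a point, for a finite $k\le r$, then it is so on both sides. Lemma 2.3 gives (i). $\square$

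**Corollary 4.1.** *Under the conditions of Proposition* 4.1, *if $T_r\cap U=\emptyset$ and $\varphi_c$ is finite, then $S_c$ has a $C^r$ representation on $U$.*

*Proof.* The map $S_c$ is defined by adding the inequality $\langle c,x\rangle\le\varphi_c(\omega)$. The enlarged system has a constant matrix and, by Proposition 4.1, entries of class $C^r$. We verify statement (ii) of that proposition for it.

Let $c'$ have a finite infimum on $S_c$. Then $-c'$ is a nonnegative combination of $c$ and the $a_i$, so $\varphi_{c+\epsilon c'}$ is finite for small $\epsilon>0$. For all sufficiently small $\epsilon>0$, the coefficients of $c+\epsilon c'$ in each basis of $A$ have signs independent of $\epsilon$. By complementary slackness, the map $S_{c+\epsilon c'}$ is then independent of $\epsilon$.

Take a $C^r$ selection of this map. Letting $\epsilon\downarrow0$ shows that it is a selection of $S_c$. As it minimizes $c+\epsilon c'$ on $M$, it minimizes $c'$ on $S_c$. By Proposition 4.1 the enlarged system has no turning point of order $r$ in $U$, and Proposition 2.1 applies. $\square$
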